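\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\pto}{\stackrel{\sf P}{\longrightarrow}}
\newcommand{\E}{{\sf E}}
\newcommand{\D}{{\sf D}}
\renewcommand{\P}{{\sf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\overline{\mathbb{R}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\fin}{\hfill$\square$}

\title{A Lindeberg--Feller theorem for random sums with asymmetric
normal variance-mean mixtures as limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small

{\bf Abstract.} We consider sums of independent, not necessarily
identically distributed random variables with finite variances and an
independent random number of terms. Let $\alpha\ne0$, let $U\ge0$ be
any random variable and let $Y$ be an independent standard normal one.
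Under the random Feller condition we prove that any three of the
following properties imply the fourth: the accumulated mean is
asymptotically $\alpha$ times the accumulated variance; the accumulated
variance converges in law to $U$; the sum converges in law to
$\alpha U+\sqrt U\,Y$; the random Lindeberg condition holds. Thus both
hypotheses of a central limit theorem of Korolev and Zeifman become
parts of a criterion. For cumulative sums the Feller condition can be
omitted exactly when the support of $U$ is an interval containing zero.
We also prove a version with truncated moments for infinitesimal
summands that need not have any moments. For $\alpha=0$ the criterion
fails if the summands may depend on their number.

}

\section{Introduction}

A sum with a random number of terms is the usual model for a quantity
accumulated over a period in which the number of contributions is not
known in advance, such as a total claim amount or a price increment
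\cite{GK}. If the terms have a small systematic bias, the natural limit
laws are {\it normal variance-mean mixtures}, that is, the laws of
$$
Z_{\alpha,U}=\alpha U+\sqrt U\,Y,\eqno(1)
$$
where $Y$ is standard normal and independent of $U\ge0$. Up to a shift,
all generalized hyperbolic distributions are of this form \cite{BKS}.

A criterion for convergence to these laws was found by Korolev
\cite{K2013} for identically distributed summands. Korolev and Zeifman
\cite[Theorem 4]{KZ} treated non-identically distributed summands; see
also \cite{KZ2} for multivariate statistics. They make two assumptions:
the means of the summands are proportional to the variances, with a
limiting coefficient $\alpha\ne0$, and the random Lindeberg condition
holds. They then show that the normalized random sums converge if and
only if the normalized accumulated variances converge to some $U$, the
limit being (1). The two assumptions remain outside the criterion. For
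non-random sums of negligible terms the Lindeberg condition is
necessary by Feller's theorem \cite{Feller}, and it is natural to ask
whether this remains so here.

The obstacle is that the limit of a random sum is a mixture of
infinitely divisible laws, and a mixture need not determine its
components. For example, the Cauchy law is both a non-normal infinitely
divisible law and a mixture of normal laws. Fortini, Ladelli and
Regazzini \cite{FLR} obtain necessary and sufficient conditions for the
{\it joint} convergence of infinitely many conditionally independent
copies of a sum. There the mixing measure is unique, and they point out
that uniqueness can fail for a single sum. Inverse problems for random
sums of identically distributed terms go back to Sz\'asz and Freyer
\cite{SF}. General criteria for non-identically distributed terms are
given in \cite{Szasz, KR, KrZh}. Random conditions of the Lindeberg,
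Feller and Rotar types have also been studied for a normal limit, see
\cite{Rychlik, Hung} and the recent bounds in \cite{Tuong}. A sufficient
Lindeberg-type condition for the asymmetric Laplace limit is due to
Toda \cite{Toda}. As far as we know, the necessity of the Lindeberg
condition for non-identically distributed summands and a general limit
(1) with $\alpha\ne0$ has not been established.

We prove it for every $\alpha\ne0$ and every mixing law. More exactly,
under the random Feller condition any three of the four conditions
involved in \cite[Theorem 4]{KZ}, with proportionality understood
asymptotically, imply the fourth. The normalization is arbitrary and no
moments of $U$ are required. The idea is that for $\alpha\ne0$ the
moment generating function of (1) takes the same finite value at two
different points of the same sign. On the other hand, the non-normal
part of the cumulant function of an infinitely divisible law, divided
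by the cube of the argument, is strictly monotone unless it vanishes.
Comparing the two points rules out any cancellation between the
components of the mixture.

Section 2 contains the notation and three lemmas. The comparison just
described is carried out in Section 3, and the main result, Theorem 2,
follows in Section 4. Section 5 deals with cumulative sums. There we
find all mixing laws for which the Feller condition is superfluous;
they include those of the asymmetric generalized hyperbolic
distributions. We also strengthen the criterion for identically
distributed summands. In Section 6 moments are replaced by moments
truncated at any level above $2/|\alpha|$. Section 7 concerns the case
$\alpha=0$, which is excluded in \cite[Theorem 4]{KZ}, and shows that
it must be excluded from Theorem 2. For cumulative sums with $\alpha=0$
we obtain necessity only when $\E U^2<\infty$.

\section{Notation. Auxiliary results}

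We write $\eqd$ for equality in law, $\Longrightarrow$ for weak
convergence and $\pto$ for convergence in probability. Limits are taken
as $n\to\infty$, $\D$ denotes variance, $\I$ an indicator and
$\delta_0$ the unit mass at zero.

For $n,k\in\mathbb N$ let $X_{n,k,1},\ldots,X_{n,k,k}$ be independent
random variables with sum $S_{n,k}$. We call the sums {\it cumulative}
if $X_{n,k,j}=X_{n,j}$ does not depend on $k$. This is the case
considered in \cite[Theorem 4]{KZ}; the general scheme also covers
weighted sums whose weights depend on the sample size. Let $N_n$ be a
positive integer random variable independent of
$\{X_{n,k,j}\}_{k,j}$, and let $c_n\in\R$ and $d_n>0$ be arbitrary
constants. Put
$$
Z_n=\frac{S_{n,N_n}-c_n}{d_n},\qquad
\xi_{n,j}=\frac{X_{n,N_n,j}}{d_n},\quad 1\le j\le N_n.
$$
Conditioning on $N_n$ is indicated by the symbols $\P_n$, $\E_n$,
$\D_n$. Sums, products and maxima over $j$ extend over
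$1\le j\le N_n$.

Except in Section 6, the summands have finite variances. Define
$m_{n,j}=\E_n\xi_{n,j}$, $s_{n,j}^2=\D_n\xi_{n,j}$ and
$$
U_n=\sum\nolimits_j s_{n,j}^2,\qquad
V_n=\sum\nolimits_j m_{n,j}-\frac{c_n}{d_n},\eqno(2)
$$
$$
\Lambda_n(\epsilon)=\sum\nolimits_j\E_n(\xi_{n,j}-m_{n,j})^2\,
\I(|\xi_{n,j}-m_{n,j}|>\epsilon).
$$
Thus, with $A_{n,k}=\E S_{n,k}$ and $B_{n,k}^2=\D S_{n,k}$, we have
$V_n=(A_{n,N_n}-c_n)/d_n$ and $U_n=B_{n,N_n}^2/d_n^2$. Given a real
$\alpha$ and a random variable $U\ge0$, consider the conditions
\begin{itemize}
\item[(A)] $V_n-\alpha U_n\pto0$;
\item[(B)] $U_n\Longrightarrow U$;
\item[(C)] $Z_n\Longrightarrow Z_{\alpha,U}$;
\item[(L)] $\Lambda_n(\epsilon)\pto0$ for every $\epsilon>0$ (the
{\it random Lindeberg condition});
\item[(F)] $\max_j s_{n,j}^2\pto0$ (the {\it random Feller
condition}).
\end{itemize}
Since $\max_js_{n,j}^2\le\epsilon^2+\Lambda_n(\epsilon)$, condition (L)
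implies (F).

Let $\mathcal M$ be the space of finite measures on the compact set
$\RR=[-\infty,\infty]$ with the weak topology, and let
$\|K\|=K(\RR)$. This space is Polish and the sets $\{\|K\|\le R\}$ are
compact. Introduce the random measures
$$
K_n(B)=\sum\nolimits_j\E_n(\xi_{n,j}-m_{n,j})^2\,
\I(\xi_{n,j}-m_{n,j}\in B)
$$
and the continuous functional $\ell(K)=\int\min\{|y|,1\}\,K(dy)$. Then
$\|K_n\|=U_n$, and $\ell(K)=0$ if and only if $K=\|K\|\delta_0$. For
$0<\epsilon\le1$ we have
$\epsilon\Lambda_n(\epsilon)\le\ell(K_n)\le\epsilon
U_n+\Lambda_n(\epsilon)$. Hence, if $\{U_n\}$ is tight, then
$$
{\rm(L)}\ \text{ holds if and only if }\ \ell(K_n)\pto0.\eqno(3)
$$

For complex $z$ put
$$
e_z(y)=\frac{e^{zy}-1-zy}{y^2}\quad(y\in\R\setminus\{0\}),\qquad
e_z(0)=\frac{z^2}2,\qquad e_z(\pm\infty)=0.
$$
For real $t$ the function $e_{it}$ is continuous on $\RR$, has
nonpositive real part and satisfies $|e_{it}|\le t^2/2$. For $v\in\R$
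and $K\in\mathcal M$ let $Q_{v,K}$ be the infinitely divisible law with
characteristic function $\exp\{itv+\int e_{it}\,dK\}$. The mass of $K$
at $\pm\infty$ does not affect $Q_{v,K}$; it records variance lost in a
passage to the limit. By \cite[Theorem 25.17]{Sato}, the
L\'evy--Khintchine formula extends to real exponents: for
$\theta\in\R$,
$$
\int e^{\theta x}\,Q_{v,K}(dx)=
\exp\Big\{\theta v+\int e_\theta\,dK\Big\},\eqno(4)
$$
the two sides being finite or infinite together.

The first lemma is the classical method of accompanying laws applied
conditionally; compare \cite{Szasz} and \cite[Theorem 1]{FLR}.

\smallskip

{\sc Lemma 1.} {\it Let {\rm(F)} hold and let $\{U_n\}$ and $\{V_n\}$
be tight. Then every subsequence contains a further subsequence along
which $(V_n,K_n)\Longrightarrow(V,K)$ in $\R\times\mathcal M$ and
$Z_n\Longrightarrow Z$, where the conditional law of $Z$ given $(V,K)$
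is $Q_{V,K}$.}

\smallskip

{\sc Proof}. The pairs $(V_n,K_n)$ are tight, so a convergent
subsequence exists. Fix $t\in\R$ and put
$z_j=\E_n\exp\{it(\xi_{n,j}-m_{n,j})\}-1$. Then $|1+z_j|\le1$ and
${\rm Re}\,z_j\le0$, so that $|e^{z_j}|\le1$ and
$|e^{z_j}-1-z_j|\le|z_j|^2/2$. Consequently,
$$
\Big|\E_ne^{itZ_n}-\exp\Big\{itV_n+\sum\nolimits_jz_j\Big\}\Big|=
\Big|\prod\nolimits_j(1+z_j)-\prod\nolimits_je^{z_j}\Big|
\le\frac12\sum\nolimits_j|z_j|^2.\eqno(5)
$$
Here $\sum_jz_j=\int e_{it}\,dK_n$ and $|z_j|\le t^2s_{n,j}^2/2$. The
right-hand side of (5) is therefore at most
$t^4U_n\max_js_{n,j}^2/8\pto0$, while the left-hand side is at most 2.
The function $(v,K)\mapsto\exp\{itv+\int e_{it}\,dK\}$ is bounded and
continuous. Taking expectations, we get
$\E e^{itZ_n}\to\E\exp\{itV+\int e_{it}\,dK\}$ along the subsequence.
\fin

\smallskip

{\sc Lemma 2.} {\it Let $\{Z_n\}$ be tight. If $\{U_n\}$ is tight, or
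if {\rm(A)} holds with $\alpha\ne0$, then both $\{U_n\}$ and $\{V_n\}$
are tight.}

\smallskip

{\sc Proof}. By the Chebyshev inequality,
$\P_n(|Z_n-V_n|\le2\sqrt{U_n})\ge3/4$. Hence
$$
\P\big(|V_n|-2\sqrt{U_n}>R\big)\le{\textstyle\frac43}\,\P(|Z_n|>R),
\qquad R>0.
$$
This settles the first case. In the second case the inequality
$|V_n|\ge|\alpha|U_n-|V_n-\alpha U_n|$ shows that
$|\alpha|U_n-2\sqrt{U_n}$ is bounded above in probability. So
$\{U_n\}$ is tight and the first case applies. \fin

\smallskip

{\sc Lemma 3.} {\it Let $a_1<a_2<0$, let $W>0$ be an integrable random
variable and let $q_1\le q_2$ be random variables with values in
$[-\infty,\infty)$. If
$$
\E We^{a_1q_1}=\E We^{a_2q_2}=\E W,
$$
then $q_1=q_2=0$ almost surely.}

\smallskip

{\sc Proof}. The expectations are finite, so $q_1$ and $q_2$ are finite
a.s. Let $\widetilde\E$ denote expectation with respect to the
probability measure $W\,d\P/\E W$, which is equivalent to $\P$. Since
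$0<a_2/a_1<1$, the Jensen inequality gives
$$
1=\widetilde\E e^{a_2q_2}\le\widetilde\E e^{a_2q_1}\le
\big(\widetilde\E e^{a_1q_1}\big)^{a_2/a_1}=1.
$$
Equality in the first inequality means that $q_1=q_2$ a.s. By strict
concavity, equality in the second means that $q_1$ is a.s. constant.
The constant is zero because $\widetilde\E e^{a_1q_1}=1$. \fin

\section{The structure of limit laws. A characterization theorem}

{\sc Theorem 1.} {\it Let $(V,K)$ be a random element of
$\R\times\mathcal M$, let $U=\|K\|$, and let the conditional law of $Z$
given $(V,K)$ be $Q_{V,K}$. Suppose that $Z\eqd Z_{\alpha,U}$ with
$\alpha\ne0$. Then $V=\alpha U$ a.s. if and only if $K=U\delta_0$ a.s.}

\smallskip

{\sc Proof}. Reflecting $Z$, $V$ and $K$ if necessary, assume that
$\alpha>0$. From (1),
$$
\E e^{\theta Z_{\alpha,U}}=
\E\exp\big\{{\textstyle\frac12}\theta(\theta+2\alpha)U\big\}\le1,
\qquad -2\alpha\le\theta\le0.\eqno(6)
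$$
Choose any $\theta_1<\theta_2<0$ with $\theta_1+\theta_2=-2\alpha$ and
put $W=\exp\{-\theta_1\theta_2U/2\}\in(0,1]$. Then
$$
\exp\big\{\theta_r\alpha U+{\textstyle\frac12}\theta_r^2U\big\}=W,
\qquad \E e^{\theta_rZ}=\E W,\qquad r=1,2.\eqno(7)
$$

{\it ``Only if'' part}. For $\theta<0$ define $w_\theta$ on $\RR$ by
$$
e_\theta(y)={\textstyle\frac12}\theta^2+\theta^3w_\theta(y).\eqno(8)
$$
By the Taylor formula and the convention $e_\theta(\pm\infty)=0$,
$$
w_\theta(y)=\frac y2\int_0^1(1-s)^2e^{\theta ys}\,ds\quad(y\in\R),
\qquad w_\theta(\pm\infty)=-\frac1{2\theta}.
$$
The derivatives of these expressions with respect to $\theta$ are
$$
\frac{y^2}2\int_0^1s(1-s)^2e^{\theta ys}\,ds\qquad\text{and}\qquad
\frac1{2\theta^2}.
$$
Therefore $w_\theta(0)=0$ and, whatever the sign of $y$,
$$
w_{\theta_1}(y)<w_{\theta_2}(y),\qquad y\in\RR\setminus\{0\}.\eqno(9)
$$
Since $e_\theta\ge0$, we also have $w_\theta\le-1/(2\theta)$. So the
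random variables $q_r=\int w_{\theta_r}\,dK$ are well defined in
$[-\infty,\infty)$, and $q_1\le q_2$.

Let $V=\alpha U$. By (4), (7) and (8),
$$
\E W=\E e^{\theta_rZ}=\E W\exp\{\theta_r^3q_r\},\qquad r=1,2.
$$
Lemma 3 with $a_r=\theta_r^3$ yields $q_1=q_2=0$ a.s. Thus
$\int(w_{\theta_2}-w_{\theta_1})\,dK=0$ a.s., and (9) shows that $K$ is
concentrated at zero.

{\it ``If'' part}. Let $K=U\delta_0$. Now (4) and (7) give
$$
\E W=\E W\exp\{\theta_r(V-\alpha U)\},\qquad r=1,2.
$$
Lemma 3 with $a_r=\theta_r$ and $q_1=q_2=V-\alpha U$ yields
$V=\alpha U$ a.s. \fin

\smallskip

{\sc Remark 1}. The equality $Z\eqd Z_{\alpha,U}$ was used only through
the two exponential moments in (7). They are finite however heavy the
tail of $U$ may be, which is why no assumption on the mixing law is
needed.

\section{The Lindeberg--Feller theorem for random sums}

{\sc Theorem 2.} {\it Let $\alpha\ne0$, let $U\ge0$ be an arbitrary
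random variable and let {\rm(F)} hold. Then any three of the conditions
{\rm(A)}, {\rm(B)}, {\rm(C)}, {\rm(L)} imply the fourth. Moreover,
under {\rm(A)} and {\rm(L)} any weak limit of $Z_n$ has the form $(1)$
with some mixing variable.}

\smallskip

{\sc Proof}. Under any three of the conditions the sequences $\{U_n\}$
and $\{V_n\}$ are tight. This is obvious if (A) and (B) are among them,
and follows from Lemma 2 otherwise. So Lemma 1 applies. Let $(V,K)$ and
$Z$ be the limits along any subsequence provided by that lemma, and put
$U'=\|K\|$. Along this subsequence
$$
U_n\Longrightarrow U',\qquad
V_n-\alpha U_n\Longrightarrow V-\alpha U',\qquad
\ell(K_n)\Longrightarrow\ell(K).
$$
Every subsequence contains one of this kind. Hence, in view of (3),
each of the four conditions is equivalent to the validity, for all such
limits, of the corresponding relation below:
$$
{\rm(a)}\ V=\alpha U'\text{ a.s.};\quad
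{\rm(b)}\ U'\eqd U;\quad
{\rm(c)}\ Z\eqd Z_{\alpha,U};\quad
{\rm(l)}\ K=U'\delta_0\text{ a.s.}
$$

First, let (b) and (c) hold. Then $Z\eqd Z_{\alpha,U'}$, and (a) is
equivalent to (l) by Theorem 1.

Second, let (a) and (l) hold. Then $Q_{V,K}$ is the normal law with
mean $\alpha U'$ and variance $U'$, so that $Z\eqd Z_{\alpha,U'}$. Thus
(b) implies (c). Conversely, (c) and (6), reflected if $\alpha<0$, give
$\E e^{-\lambda U'}=\E e^{-\lambda U}$ for $0<\lambda<\alpha^2/2$. By
analyticity the two Laplace transforms coincide for all $\lambda>0$,
and (b) follows.

Finally, let (A) and (L) hold and let $Z_n$ converge weakly. Lemmas 2
and 1 apply, relations (a) and (l) hold, and so the limit has the law
of $Z_{\alpha,U'}$. \fin

\smallskip

Let us compare this with \cite[Theorem 4]{KZ}. There the sums are
cumulative, the summands have positive variances, and
$$
c_n=0,\qquad d_n^2=\E B_{n,N_n}^2,\qquad
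\E X_{n,j}=\frac{\alpha_n\D X_{n,j}}{d_n},\qquad
\alpha_n\to\alpha\ne0.\eqno(10)
$$
The Lindeberg condition is taken in the self-normalized form
$$
\lim_{n\to\infty}\E\,\frac{\Lambda_n(\epsilon\sqrt{U_n})}{U_n}=0
\quad\text{for every }\epsilon>0.\eqno(11)
$$
Under (10) we have $\E U_n=1$ and $V_n=\alpha_nU_n$, so $\{U_n\}$ is
tight and (A) holds. The ratio in (11) lies in $[0,1]$. It is at least
$\Lambda_n(\epsilon\sqrt R)/R$ when $U_n\le R$, and at most
$\Lambda_n(\epsilon\sqrt\delta)/\delta$ when $U_n\ge\delta$. Hence (11)
implies (L), and the two are equivalent if (B) holds with
$\P(U>0)=1$.

So Theorem 2 contains \cite[Theorem 4]{KZ}. That result corresponds to
the second and final steps of the proof, and the identifiability of the
mixing law used there is due to Korolev \cite{K2013}. The new
implications are those leading to (L) and to (A). In the setting of
\cite{KZ} the first of them reads as follows.

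\smallskip

{\sc Corollary 1.} {\it Consider cumulative sums of summands with
positive variances satisfying $(10)$.

\noindent $(i)$ If {\rm(B)} holds with $\P(U>0)=1$, then $(11)$ is
necessary and sufficient for {\rm(C)} and {\rm(F)} to hold together.

\noindent $(ii)$ Whether or not $U_n$ converges, {\rm(L)} holds if and
only if {\rm(F)} holds and the L\'evy distance between the laws of
$Z_n$ and $Z_{\alpha,U_n}$ tends to zero.}

\smallskip

{\sc Proof}. Part $(i)$ follows from Theorem 2 and the preceding
discussion. For $(ii)$, by tightness it is enough to consider
subsequences along which $U_n$ converges weakly to some $U$. Along such
a subsequence $Z_{\alpha,U_n}\Longrightarrow Z_{\alpha,U}$, so the
distance tends to zero if and only if (C) holds. It remains to apply
Theorem 2. \fin

\section{Limit theorems for cumulative sums}

In the classical theorem the Feller condition cannot be omitted,
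because a single normal summand may carry all the variance. For
cumulative random sums it often can.

\smallskip

{\sc Theorem 3.} {\it Let $\alpha\ne0$ and $U\ge0$.

\noindent $(i)$ If the support of the law of $U$ is an interval
containing zero, then for cumulative sums {\rm(B)} implies {\rm(F)}.
Hence for such sums any three of {\rm(A)}, {\rm(B)}, {\rm(C)}, {\rm(L)}
imply the fourth, with no negligibility assumption.

\noindent $(ii)$ For any other law of $U$ there are cumulative sums
that satisfy {\rm(A)}, {\rm(B)} and {\rm(C)}, but not {\rm(L)}.}

\smallskip

{\sc Proof}. $(i)$ Put $b_{n,0}=0$ and $b_{n,k}=B_{n,k}^2/d_n^2$. These
non-random numbers are nondecreasing in $k$, $U_n=b_{n,N_n}$ and
$s_{n,j}^2=b_{n,j}-b_{n,j-1}$. Let $R$ belong to the support and let
$\epsilon>0$. Cover $[0,R]$ by finitely many open intervals of length
$\epsilon$, each meeting $[0,R]$. The variable $U$ falls in each of
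them with positive probability. By (B) the same is true of $U_n$ for
all large $n$, and then each interval contains some $b_{n,k}$. So every
point of $[0,R+\epsilon]$ is within $2\epsilon$ of the set
$\{b_{n,k}\}_{k\ge0}$.

If $U_n<R+\epsilon$ and $j\le N_n$, then the midpoint of
$[b_{n,j-1},b_{n,j}]$ lies in $[0,R+\epsilon]$, and its distance from
that set is $s_{n,j}^2/2$. Thus $s_{n,j}^2\le4\epsilon$, and
$$
\limsup_{n\to\infty}\P\big(\max\nolimits_js_{n,j}^2>4\epsilon\big)
\le\P(U\ge R+\epsilon).
$$
If the support is bounded, take its right endpoint for $R$; otherwise
let $R\to\infty$. This proves (F). Any three of the four conditions
include (B) or (L), so Theorem 2 applies.

$(ii)$ There are $0<a<b$ with $\P(a<U<b)=0$ and $\P(U\ge b)>0$. Choose
an unbounded grid $0=b_{n,0}<b_{n,1}<\ldots$ in which $a$ and $b$ are
consecutive nodes and all other steps are at most $1/n$. Let the
$X_{n,j}$ be normal, independent of each other and of $U$, with
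$\D X_{n,j}=b_{n,j}-b_{n,j-1}$ and $\E X_{n,j}=\alpha\D X_{n,j}$. Put
$c_n=0$, $d_n=1$ and $N_n=\min\{k\ge1:\,b_{n,k}\ge U\}$. Then
$V_n=\alpha U_n$, $|U_n-U|\le1/n$ a.s. and $Z_n\eqd Z_{\alpha,U_n}$, so
(A), (B) and (C) hold. But $\max_js_{n,j}^2\ge b-a$ on the event
$\{U\ge b\}$. Hence (F) fails, and so does (L). \fin

\smallskip

{\sc Remark 2}. The mixing laws of the generalized hyperbolic
distributions are generalized inverse Gaussian \cite{BKS} and have
support $[0,\infty)$. A location parameter can be absorbed in $c_n$.
So part $(i)$ covers all asymmetric generalized hyperbolic laws,
including the skew Student, variance gamma, normal inverse Gaussian and
Laplace laws. For cumulative sums satisfying (A) and (B) with such a
mixing law, the random Lindeberg condition is by itself equivalent to
the convergence (C).

\smallskip

For identically distributed summands even (B) can be moved from the
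hypotheses to the conclusion. In contrast to \cite{K2013}, the
asymptotic normality of non-random sums is not assumed in the next
theorem, although the variances must be finite.

\smallskip

{\sc Theorem 4.} {\it Consider cumulative sums in which
$X_{n,1},X_{n,2},\ldots$ are identically distributed for each $n$. Let
{\rm(F)} and {\rm(A)} hold with $\alpha\ne0$. Then {\rm(C)} holds if
and only if both {\rm(B)} and {\rm(L)} hold.}

\smallskip

{\sc Proof}. By Theorem 2 it suffices to derive (L) from (C). We may
assume that $\alpha>0$. In the present case $K_n=U_n\kappa_n$ with
non-random probability measures $\kappa_n$ on $\RR$. By Lemmas 2 and 1,
any subsequence contains one along which $\kappa_n$ converges weakly to
some $\kappa$, $U_n\Longrightarrow U'$, and the conclusion of Lemma 1
holds with $V=\alpha U'$ and $K=U'\kappa$. By (3) we have to show that
$\ell(K)=0$ a.s. This is trivial if $U'=0$ a.s., so let $\P(U'>0)>0$.

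Put $\psi(\theta)=\alpha\theta+\int e_\theta\,d\kappa$. By (C) and (4),
$$
\E e^{\theta Z_{\alpha,U}}=\E e^{U'\psi(\theta)},
$$
where $0\cdot\infty=0$. By (6), the left-hand side is finite on
$[-2\alpha,0]$ and symmetric about $-\alpha$. The function
$s\mapsto\E e^{sU'}$ is strictly increasing where it is finite. Hence
$\psi$ is also finite on $[-2\alpha,0]$ and symmetric about $-\alpha$.
By the Taylor formula and the Tonelli theorem,
$$
\psi(\theta)=\alpha\theta+\int_\theta^0(s-\theta)g(s)\,ds,\qquad
g(s)=\int_\R e^{sy}\,\kappa(dy).
$$
The convex function $g$ is thus finite and continuous on
$(-2\alpha,0)$, where it equals $\psi''$. Being convex and symmetric
about $-\alpha$, it is nondecreasing on $[-\alpha,0)$. So on this
interval $g\le g(0-)=\kappa(\R)\le1$. On the other hand,
$$
0=\psi'(-\alpha)=\alpha-\int_{-\alpha}^0g(s)\,ds.
$$
Therefore $g\equiv1$ on $[-\alpha,0)$ and $\kappa(\R)=1$. If $\kappa$
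charged $\R\setminus\{0\}$, then $g$ would be strictly convex. Hence
$\kappa=\delta_0$. \fin

\smallskip

{\sc Remark 3}. The last step is the equality case of an inequality
between mean and variance which is known in statistical physics as the
thermodynamic uncertainty relation \cite{BS}. The symmetry of $\psi$ is
there called the Gallavotti--Cohen symmetry.

\section{A version of the criterion without moment conditions}

In this section the summands are arbitrary. Fix $\tau>0$, put
$h(x)=\max\{-\tau,\min\{x,\tau\}\}$, and redefine
$$
m_{n,j}=\E_nh(\xi_{n,j}),\qquad s_{n,j}^2=\D_nh(\xi_{n,j}).
$$
Conditions (A) and (B) now refer to the variables (2) built from these
truncated moments. Condition (C) still refers to the untruncated sums
$Z_n$. The places of (F) and (L) are taken by
\begin{itemize}
\item[(F$^*$)] $\max_j\P_n(|\xi_{n,j}|>\epsilon)\pto0$ for every
$\epsilon>0$;
\item[(L$^*$)] $\max_j|\xi_{n,j}|\pto0$.
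\end{itemize}

{\sc Theorem 5.} {\it Let $\alpha\ne0$, $\tau>2/|\alpha|$ and $U\ge0$,
and let {\rm(F$^*$)} hold. Then any three of the conditions {\rm(A)},
{\rm(B)}, {\rm(C)}, {\rm(L$^*$)} imply the fourth.}

\smallskip

{\sc Proof}. Assume that $\alpha>0$. Since $h$ is bounded, (F$^*$)
gives
$$
\max\nolimits_j|m_{n,j}|\pto0,\qquad
\max\nolimits_js_{n,j}^2\pto0.\eqno(12)
$$
Put $p_n(\epsilon)=\sum_j\P_n(|\xi_{n,j}|>\epsilon)$. By conditional
independence,
$$
1-e^{-p_n(\epsilon)}\le
\P_n\big(\max\nolimits_j|\xi_{n,j}|>\epsilon\big)\le
p_n(\epsilon).\eqno(13)
$$
So (L$^*$) means that $p_n(\epsilon)\pto0$ for all $\epsilon>0$.

Suppose that (L$^*$) holds. When $\max_j|m_{n,j}|\le\epsilon/2$, the
Lindeberg sum of the variables $h(\xi_{n,j})$ at the level $\epsilon$
is at most $4\tau^2p_n(\epsilon/2)$. So these variables satisfy (L).
With probability tending to one, truncation does not change $Z_n$.
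Hence Theorem 2 gives the three implications in which (L$^*$) is a
hypothesis.

Now suppose that (A), (B) and (C) hold. Put
$$
K_n^*(B)=\sum\nolimits_j\E_n\big(h(\xi_{n,j})-m_{n,j}\big)^2\,
\I(\xi_{n,j}\in B),
$$
so that $\|K_n^*\|=U_n$. If $0<\epsilon\le\min\{1,\tau\}$ and
$\max_j|m_{n,j}|\le\epsilon/2$, then
$p_n(\epsilon)\le4\epsilon^{-3}\ell(K_n^*)$. It is therefore enough to
take a subsequence along which $K_n^*\Longrightarrow K$ and prove that
$K$ is a.s. concentrated at zero. We may write $U=\|K\|$, and then
$(V_n,K_n^*)\Longrightarrow(\alpha U,K)$.

First, we show that $K$ has no mass at infinity. Given $N_n$, let
$(\xi_{n,j}')_j$ be an independent copy of $(\xi_{n,j})_j$, and put
$\eta_j=\xi_{n,j}-\xi_{n,j}'$. For independent symmetric variables the
L\'evy inequality \cite[Proposition 2.3]{LT} states that
$\P(\max_j|\eta_j|>x)\le2\P(|\sum_j\eta_j|>x)$. Applying it
conditionally, we get
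$$
\P\big(\max\nolimits_j|\eta_j|>R/2\big)\le4\P(|Z_n|>R/4).
$$
The event $\{\max_j\P_n(|\xi_{n,j}|>1)\le1/2\}$ has probability tending
to one. On this event
$\P_n(|\eta_j|>R/2)\ge\frac12\P_n(|\xi_{n,j}|>R)$ for $R\ge2$. As in
(13), it follows that
$$
\E\big(1-e^{-p_n(R)/2}\big)\le4\P(|Z_n|>R/4)+o(1).
$$
The set $O_R=\{y\in\RR:|y|>R\}$ is open, so $K\mapsto K(O_R)$ is lower
semicontinuous. Also $K_n^*(O_R)\le4\tau^2p_n(R)$. Hence
$$
\E\big(1-e^{-K(O_R)/(8\tau^2)}\big)\le4\sup\nolimits_n\P(|Z_n|>R/4).
$$
Letting $R\to\infty$, we obtain $K(\{\pm\infty\})=0$ a.s.

Second, we identify the limit of $Z_n$. For $y\in\R$, a fixed real $t$
and $|m|\le\tau/2$ put
$$
e_z^*(y)=\frac{e^{zy}-1-zh(y)}{h(y)^2},\qquad
f(y,m)=\frac{e^{it(y-m)}-1-it(h(y)-m)}{(h(y)-m)^2},
$$
extended by continuity where the denominators vanish. For $|y|\le\tau$
we have $f(y,m)=e_{it}(y-m)$, and for $|y|>\tau$ the denominator of $f$
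is at least $\tau^2/4$. So $|f|$ is bounded by a constant $M$, and
$f(y,m)\to e_{it}^*(y)$ uniformly in $y$ as $m\to0$. When
$\max_j|m_{n,j}|\le\tau/2$, the numbers $z_j$ in (5) satisfy
$$
z_j=\E_n\big(h(\xi_{n,j})-m_{n,j}\big)^2f(\xi_{n,j},m_{n,j}),\qquad
|z_j|\le Ms_{n,j}^2.
$$
By (12) and (B), we get $\sum_j|z_j|^2\pto0$ and
$\sum_jz_j-\int_\R e_{it}^*\,dK_n^*\pto0$. The function $e_{it}^*$ is
bounded and continuous on $\R$ and has nonpositive real part. Its
integral over $\R$ is thus continuous at every measure without mass at
infinity. Now (5) gives
$$
\E e^{itZ_{\alpha,U}}=\lim_{n\to\infty}\E e^{itZ_n}=
\E\exp\Big\{it\alpha U+\int_\R e_{it}^*\,dK\Big\}.
$$
For fixed $K$ the last exponential is an infinitely divisible
characteristic function. So, as in (4),
$$
\E e^{\theta Z_{\alpha,U}}=
\E\exp\Big\{\theta\alpha U+\int_\R e_\theta^*\,dK\Big\},\qquad
\theta\in\R.\eqno(14)
$$

Third, we repeat the comparison of Section 3. For $\theta<0$ we have
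$e_\theta^*=\theta^2/2+\theta^3w_\theta^*$, where the function
$$
w_\theta^*(y)=w_\theta(h(y))+
\frac1{\tau^2}\int_{h(y)}^y\frac{e^{\theta x}}{\theta^2}\,dx
$$
is bounded above in $y$. The derivative of the integrand with respect
to $\theta$ is $\theta^{-2}e^{\theta x}(x+2/|\theta|)$. For
$\theta\le-2/\tau$ and $|x|>\tau$ it has the sign of $x$. Taking the
orientation of the integral into account, we see that the second term
is nondecreasing in $\theta\le-2/\tau$ for every $y$.

Take $\theta_2=-2/\tau$ and $\theta_1=-2\alpha+2/\tau$. Since
$\tau>2/\alpha$, we have $\theta_1<\theta_2$. By (9),
$w_{\theta_1}^*(y)<w_{\theta_2}^*(y)$ for $y\ne0$, and both functions
vanish at zero. With $q_r=\int_\R w_{\theta_r}^*\,dK$, relations (7)
and (14) give $\E W=\E W\exp\{\theta_r^3q_r\}$, $r=1,2$. By Lemma 3,
$q_1=q_2=0$ a.s., and so $K$ is concentrated at zero. \fin

\section{The symmetric case}

The assumption $\alpha\ne0$ cannot be removed from Theorems 1 and 2.

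\smallskip

{\sc Theorem 6.} {\it For $\alpha=0$ there exist a random variable
$U>0$ and an array $\{X_{n,k,j}\}$, with summands depending on $k$,
such that for suitable $N_n$ conditions {\rm(F)}, {\rm(A)}, {\rm(B)}
and {\rm(C)} hold and {\rm(L)} fails.}

\smallskip

{\sc Proof}. Let $\Pi_\rho$ denote a Poisson variable with mean $\rho$.
Put $\rho_1=1/16$, $\rho_2=1/2$ and
$T_r=(\Pi_{\rho_r}-\rho_r)/\sqrt{\rho_r}$. Then
$\E|T_1|=2\sqrt{\rho_1}e^{-\rho_1}<1/2$ and $|T_2|\ge1/\sqrt2$. Recall
that $\E\log|Y|=-(\gamma+\log2)/2$, where Euler's constant satisfies
$0<\gamma<\log2$. Using the Jensen inequality for $T_1$, we obtain
$$
\E\log|T_1|<\E\log|Y|<\E\log|T_2|.\eqno(15)
$$
Let $H_0$, $H_1$, $H_2$ be the distribution functions of $\log|Y|$,
$\log|T_1|$, $\log|T_2|$, and put $G_1=H_1-H_0$, $G_2=H_0-H_2$. The
variables $|Y|$, $|T_1|$, $|T_2|$ have finite moments of orders
$\pm1/2$, so $\int|G_r(y)|e^{|y|/2}\,dy<\infty$. By (15),
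$\int G_r(y)\,dy>0$. Hence for $\varphi(x)=e^{-\delta|x|}$ with a small
enough $\delta>0$, all $x\in\R$ and $r=1,2$,
$$
(\varphi*G_r)(x)\ge\varphi(x)\Big[\int G_r(y)\,dy-
\int|G_r(y)|\big(e^{\delta|y|}-1\big)\,dy\Big]>0,
$$
where $*$ is convolution of functions. Put $g_1=c\,\varphi*G_2$ and
$g_2=c\,\varphi*G_1$, with $c>0$ chosen so that $g_1+g_2$ is a
probability density. Then $g_1*G_1=g_2*G_2$, that is,
$$
g_1*H_1+g_2*H_2=(g_1+g_2)*H_0.\eqno(16)
$$
Define the pair $(J,U)$ by
$\P(J=r,\,\frac12\log U\in dx)=g_r(x)\,dx$. Let $\eta=\pm1$ with equal
probabilities, and let $(J,U)$, $\eta$, $T_1$, $T_2$, $Y$ be
independent. By (16), $\sqrt U|T_J|\eqd\sqrt U|Y|$, and therefore
$$
\eta\sqrt U\,T_J\eqd\sqrt U\,Y.\eqno(17)
$$

It remains to approximate the left-hand side of (17) by random sums.
The triple $(J,\eta,\lceil nU\rceil/n)$ takes countably many values.
Label them by distinct integers $k\ge n$ and let $N_n$ be the label of
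the value taken. If $k$ is the label of $(r,\sigma,u)$, let
$X_{n,k,1},\ldots,X_{n,k,k}$ be independent copies of
$$
\sigma\sqrt{u/\rho_r}\,\big(\Pi_{\rho_r/k}-\rho_r/k\big),
$$
independent of $N_n$. The other values of $k$ play no role. Put $c_n=0$
and $d_n=1$. Then $V_n=0$, $U_n=\lceil nU\rceil/n$,
$\max_js_{n,j}^2\le U_n/n$ and $Z_n\eqd\eta\sqrt{U_n}\,T_J$. Together
with (17) this gives (A), (B), (F) and (C). Finally, keep in the
Lindeberg sum only the contribution of the events on which the Poisson
variable equals one. Since $\rho_r/k\le\rho_r\le1/2$, we find that
$$
\Lambda_n(\epsilon)\ge{\textstyle\frac14}e^{-1/2}\,U\,
\I(U>2\epsilon^2)
$$
for all $n$. So (L) fails. \fin

\smallskip

{\sc Remark 4}. If $\alpha=0$ and $\E U^2<\infty$, then (F), (A), (B)
and (C) do imply (L), by the usual fourth cumulant argument. Indeed, in
Lemma 1 we have $V=0$, $\|K\|\eqd U$ and $Z\eqd\sqrt U\,Y$. The
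equality $\E U=\E Z^2=\E K(\R)$ excludes mass at infinity. Then
$3\E U^2=\E Z^4=3\E U^2+\E\int_\R y^2K(dy)$ shows that $K$ is
concentrated at zero. We do not know whether this moment assumption can
be dropped for cumulative sums.

\end{document}
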